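# Automatic Lower Bounds for Markov Decision Processes: Matching Every Path-Based Certificate with Quasi-Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of an information relaxation bound depends on a penalty and a change of measure that the analyst must supply. We show that, for bounds computed from sample paths, this input can be dispensed with at a quasi-polynomial price. We study discounted problems with countably many states, $m$ actions, effective horizon $H$, values scaled to $[0,1]$, and a simulator that reports likelihood ratios between actions. Consider any procedure, even one tailored to the instance, that inspects the costs of $S$ state histories and reports a lower confidence bound that is valid for path-dependent costs. A single algorithm matches every such procedure to within $\epsilon$, using $\exp(O(\log^4(mHS/\epsilon)))$ simulator calls in expectation. If costs are bounded away from zero and some such procedure certifies a nearly tight bound, the algorithm also yields a near-optimal policy. For fixed accuracy and $N=mHS$, matching the bound takes $N^{O(\log N)}$ calls, and $N^{\Omega(\log N/(\log\log N)^2)}$ calls can be necessary. The comparison does not extend to procedures that merge histories ending in the same state, where the overhead can be exponential.

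**Keywords:** information relaxations, weak formulations, instance optimality, simulation complexity, policy iteration.

## 1. Introduction

When a stochastic dynamic program (DP) is too large to solve, one would at least like a lower bound on its optimal cost. The information relaxations of Brown, Smith, and Sun (2010) provide such bounds by revealing future uncertainty and penalizing its use. Brown and Haugh (2015) (hereafter, BH) add a change of measure that determines which states appear in a simulated scenario. In their *weak formulations*, a scenario is a single path of states, and actions affect only the costs and likelihood ratios along it.

These methods allow an analyst to check a bound once the right penalty and change of measure are in hand. They do not say how to find them. The ideal penalty is built from the unknown optimal value function, and BH close by asking whether the change of measure can be optimized, perhaps jointly with the penalty. This raises a basic question. *If a good bound can be established with a modest amount of simulation by someone who knows the ideal ingredients, can it be found by someone who does not?*

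For deterministic problems the answer is classical. Apart from ties, A\* search with a consistent heuristic expands only nodes that every admissible search algorithm must expand (Dechter and Pearl 1985). That argument does not carry over to stochastic problems. There a short certificate samples a tiny fraction of the possible transitions, and deciding which actions deserve attention appears to require conditional expectations nested as deeply as the horizon.

We answer the question for discounted DPs with finitely many actions and bounded costs, given a simulator that reports likelihood ratios between actions. Our benchmark is the best lower confidence bound that any procedure can establish by inspecting $S$ state histories. The procedure may be designed with full knowledge of the instance, but it must remain valid if costs are allowed to depend on the history. The main result, Theorem 3.1, constructs a Bellman feasible function that matches this benchmark to within $\epsilon$ at every state. Estimating this function takes a number of simulator calls that is quasi-polynomial in $S$, $1/\epsilon$, the horizon, and the number of actions. The algorithm needs no basis functions, heuristic policy, or reference measure. When costs are bounded away from zero, it also returns a policy whose suboptimality is controlled by the gap left by the benchmark.

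The proof has three steps.

1. Every certificate can be converted into a weak formulation whose likelihood ratios are capped at $4S$. The single-path reformulations of BH are in this sense universal.
2. A modified Bellman equation, in which mixtures of transition probabilities are replaced by power means, recovers a constant fraction of the value of every capped weak formulation at once, provided that value is not negligible. The best change of measure therefore never has to be identified.
3. Policy iteration solves the modified equation in polylogarithmically many steps, which is few enough to implement by nested simulation.

We also show that the overhead cannot be made polynomial, and that the benchmark must count histories rather than states. These are complexity results. The exponents are large, and we do not propose the algorithm for practical use.

### 1.1. Literature Review and Outline

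Weak formulations originate with Rogers (2007). Desai, Farias, and Moallemi (2011) optimize penalties over a given linear family. Chen et al. (2020) iterate the information relaxation operator and show that $T+1$ iterations solve a $T$-period problem. For optimal stopping, Chen and Goldberg (2018) iterate it on residual costs and obtain a simulation scheme that is polynomial in $T$ for fixed accuracy. Our outer loop borrows the idea of repeatedly bounding a residual problem.

Among general simulation methods, sparse sampling (Kearns, Mansour, and Ng 2002) is exponential in the horizon. The multilevel method of Beck et al. (2023) is polynomial in $1/\epsilon$, with a degree that grows with the horizon. Belomestny (2026) determines the worst-case complexity of a Lipschitz class. Buşoniu and Munos (2012) and Grill, Valko, and Munos (2016) give instance-dependent upper bounds in terms of the number of near-optimal nodes. Wu and Rus (2027) characterize the best distribution-free bound obtainable from logged trajectories of a stopping problem. We know of no earlier result that compares one algorithm, on every stochastic instance, with the best certificate for that instance.

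Several ideas come from other areas. Our benchmark is a form of randomized certificate complexity (Aaronson 2008). The conclusion resembles the quasi-polynomial searches for small decision trees and tree-like proofs of Ehrenfeucht and Haussler (1989) and Beame and Pitassi (1996). Power means of transition probabilities appear in Gallager (1965) and Sibson (1969). Related smoothed Bellman equations are studied by Leibfried, Pascual-Díaz, and Grau-Moya (2019) and by Grill et al. (2019), who use smoothness to accelerate planning.

Section 2 defines the benchmark and characterizes it. Section 3 presents the main result and the algorithm. Section 4 gives the two limitations, and Section 5 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

The state space $X$ is countable, and there are $m\ge2$ actions. Action $u$ moves state $x$ to $y$ with probability $p_u(x,y)$. We write $p(x,y)$ for the vector of these $m$ probabilities, and $P_uf(x):=\sum_yp_u(x,y)f(y)$. The discount factor is $\alpha\in(0,1)$, and $H:=1/(1-\alpha)$. Costs are scaled so that $0\le c(x,u)\le 1/H$.

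Policies may be history dependent and randomized. Conditioning on its random numbers turns a policy into a deterministic function of the state history. We let
$$V_\pi(x):=\mathbb E^\pi_x\sum_{t\ge0}\alpha^tc(x_t,u_t),\qquad V(x):=\inf_\pi V_\pi(x)\in[0,1].$$

A bounded function $W$ is *Bellman feasible* if $W\le c(\cdot,u)+\alpha P_uW$ for every $u$. This implies $W\le V$. If a Bellman feasible $\bar V$ is already known, for example from a Lagrangian relaxation, we replace $c$ by $c+\alpha P_u\bar V-\bar V\ge0$ and rescale. Such prior knowledge is therefore available equally to our algorithm and to the benchmark.

A *simulator call* takes $(x,u)$ and returns the cost $c(x,u)$, a successor $y\sim p_u(x,\cdot)$, and the vector $p(x,y)$ up to a positive factor. The last item supplies likelihood ratios of the kind used by BH. It is trivial if the state records the most recent action.

A function has *simulation cost* $N$ if, at every argument, it has an unbiased estimator with variance at most one that uses at most $N$ calls in expectation. We count only calls. Throughout, $\log$ is to base 2, and implied constants are absolute unless stated otherwise.

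### 2.2. Certified Bounds

Fix an initial state $x_0$. A *history* is a finite sequence of states $h=(x_0,\dots,x_t)$. A *cost array* $c'$ assigns a cost $c'(h,u)\in[0,1/H]$ to each history and action, and $V[c']$ denotes its optimal value. The true costs form one such array.

A *bounding procedure* is a randomized algorithm that adaptively inspects histories and then reports a number $\ell$. Inspecting $h$ reveals $c'(h,\cdot)$. The procedure is *valid* if
$$\mathbb P(\ell>V[c'])\le 1/3\quad\text{for every cost array }c'.$$
It *certifies $v$ with $S$ inspections* if it is valid and, on the true costs, it makes at most $S$ inspections in expectation and reports $\ell\ge v$ with probability at least $2/3$. Let
$$C_S(x_0):=\sup\{v:\text{some procedure certifies }v\text{ with }S\text{ inspections}\}.$$

The procedure may depend on the whole instance. It may have the transition law, the optimal value function, and the best change of measure built in, and its computations are free. It pays only for checking that the costs support its claim.

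Information relaxations fit this definition. Fix any information structure, reformulation, and penalty, and let $Z$ be the optimal value of the inner problem. Suppose that for every cost array, $\mathbb EZ\le V[c']$ and $\operatorname{Var}Z\le D^2$. The first condition is weak duality, and it is preserved if $Z$ is truncated from above. By Chebyshev's inequality, averaging $\lceil3D^2/\epsilon^2\rceil$ scenarios and subtracting $\epsilon$ certifies $\mathbb EZ-2\epsilon$. Thus $C_S$ allows for joint optimization of all three ingredients, subject to a budget on variance and on the number of histories in the inner problem.

### 2.3. Weak Formulations with a Cap

A *weak formulation* $Q$ gives a distribution $Q(\cdot\mid h)$ of the next state after each history $h$, without reference to actions. Along a trajectory, with $h_t=(x_0,\dots,x_t)$, the likelihood ratio is
$$\Phi_t:=\prod_{i<t}\frac{p_{u_i}(x_i,x_{i+1})}{Q(x_{i+1}\mid h_i)}\in(0,\infty].$$
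Given a cap $L\ge1$, let $\sigma$ be the first time at which $\Phi_t>L$, with $\sigma=\infty$ if there is none. For a cost function $r$, define
$$J_r(\pi):=\mathbb E^\pi_{x_0}\sum_{t<\sigma}\alpha^tr(x_t,u_t),\qquad K_L(x_0):=\sup_Q\inf_\pi J_c(\pi).$$

The quantity $J_c(\pi)$ is the reformulated cost of BH, with all terms discarded once the likelihood ratio passes $L$. Costs are nonnegative, so $K_L\le V$. As in BH, absolute continuity is not needed.

**Proposition 2.1. (Weak Formulations Are Universal)**

(i) For every $S\ge1$, $C_S\le K_{4S}$.

(ii) For $L\ge1$ and $\epsilon\in(0,1)$, $C_S\ge K_L-2\epsilon$ whenever $S\ge\lceil 2L/\epsilon\rceil\,\lceil H\ln(1/\epsilon)\rceil$.

Up to polynomial factors and a small loss in the bound, the effort needed to certify $v$ is therefore the smallest cap at which some weak formulation retains the value $v$. A good $Q$ need not cover every policy. It has to follow each policy only until that policy has accumulated enough cost. For this reason the best $Q$ depends on costs far in the future, and it is not available to an algorithm.

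## 3. Automatic Bounds

### 3.1. Main Result

**Theorem 3.1.** Let $S\ge1$ and $0<\epsilon\le1/2$. Given $S$, $\epsilon$, $m$, $\alpha$, and a simulator for any DP of Section 2.1, one can construct the following.

(i) A Bellman feasible function $W$ with
$$C_S(x)-\epsilon\le W(x)\le V(x)\quad\text{for all }x\in X,\tag{1}$$
whose simulation cost is at most
$$\left(\frac{mH\log(2S)}{\epsilon}\right)^{O\left(\log(1/\epsilon)\,\log(H/\epsilon)\,\log(mHS/\epsilon)\right)}.\tag{2}$$

(ii) If $c\ge\kappa/H$ for a known $\kappa\in(0,1]$, a stationary randomized policy $\pi$ with
$$V_\pi(x)-V(x)\le\frac3\kappa\,\bigl(V(x)-C_S(x)+\epsilon\bigr)\quad\text{for all }x\in X.$$
The expected number of calls needed to select an action is bounded by (2).

(iii) A function that satisfies (1) but need not be Bellman feasible, with simulation cost at most
$$\left(\frac{mH\log(2S)}{\epsilon}\right)^{O\left(\epsilon^{-1}\log(1/\epsilon)\,\log(mS/\epsilon)\right)}.$$

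All three parts also hold with $K_{4S}$ in place of $C_S$.

Averaging $\lceil3/\epsilon^2\rceil$ estimates and subtracting $\epsilon$ gives a numerical bound.

**Corollary 3.1.** With $\exp(O(\log^4(mHS/\epsilon)))$ calls in expectation, one can compute a number that lies in $[C_S(x_0)-3\epsilon,\ V(x_0)]$ with probability at least $2/3$. For fixed $\epsilon$ and $N=mHS$, it suffices to use $N^{O(\log N)}$ calls, with an implied constant that depends on $\epsilon$.

The inequality $W\le V$ holds whatever $S$ is chosen. The parameter $S$ governs only the effort and the guaranteed quality.

Part (ii) is a stochastic counterpart of the optimal efficiency of A\*. If some procedure certifies $V(x_0)-\epsilon$ with $S$ inspections, the algorithm finds a $6\epsilon/\kappa$-optimal policy. In the language of BH, the condition on $\kappa$ says that the trusted approximation $\bar V$ is Bellman feasible with positive slack. Some such condition is necessary. If a single costless path is hidden among exponentially many, then $V(x_0)=0$ is certified with no inspections, yet finding the path requires an exponential search.

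### 3.2. A Power-Mean Bellman Equation

Fix $\beta\ge1$, and put $\theta:=1/(\beta+1)$ and $\rho:=1-\theta\ge1/2$. Note that $\rho=\beta\theta$ and $1/\rho=1+1/\beta$. For a probability vector $\lambda$ on actions and $z\in\mathbb R_+^m$, the power mean is
$$M(\lambda;z):=\Bigl(\sum_u\lambda_uz_u^\rho\Bigr)^{1/\rho}\le\sum_u\lambda_uz_u .$$

In this subsection and the next, $r$ is a cost function with
$$0<\eta\le r\le\Gamma/H,\qquad \Gamma\ge1,\tag{3}$$
and $V_r$ is its optimal value function. For bounded $G$, define
$$\mathcal A_\lambda G(x):=\sum_u\lambda_u^{1/\rho}r(x,u)+\alpha\sum_yM(\lambda;p(x,y))\,G(y),\qquad \mathcal BG(x):=\min_\lambda\mathcal A_\lambda G(x).$$

The operator $\mathcal B$ is a monotone $\alpha$-contraction. Let $G^*$ be its fixed point. Choosing $\lambda$ to be a point mass shows that $G^*$ is Bellman feasible for $r$, so $G^*\le V_r$.

The weights $M(\lambda;p(x,y))$ sum to at most one, so we may regard the process as being killed with some probability. No continuation value is lost if all actions have the same transition law. At the other extreme, if different actions never share a successor, then
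$$(\mathcal BG)^{-\beta}=\sum_u\bigl(r(\cdot,u)+\alpha P_uG\bigr)^{-\beta}.$$
A clearly inferior action has almost no effect, whereas $k$ tied actions reduce the value by a factor $k^{-1/\beta}$. The minimization is thus drawn toward regions with many plausible alternatives, which are the regions that a certificate has to examine.

A *rule* $\Lambda$ specifies a random vector $\lambda$ at each state. Let $G^\Lambda$ be the fixed point of $\mathcal A_\Lambda:=\mathbb E\mathcal A_\lambda$. Since $1/m\le\sum_u\lambda_u^{1/\rho}\le1$,
$$\eta/m\le G^*\le G^\Lambda\le\Gamma,\qquad\mathcal BG^\Lambda\le G^\Lambda.\tag{4}$$
The associated policy $\pi^\Lambda$ draws a fresh $\lambda$ at each visit and then draws $u\sim\lambda$. A rule has simulation cost $N$ if $\lambda$ can be drawn at any state with at most $N$ calls in expectation.

**Proposition 3.1.** For every rule $\Lambda$, initial state $x_0$, weak formulation $Q$, and cap $L$,
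$$G^\Lambda(x_0)\ge J\left(\frac{J}{\Gamma mL}\right)^{1/\beta},\qquad\text{where }J:=J_r(\pi^\Lambda).$$

The left side does not depend on $Q$. With $\beta$ of order $\log(\Gamma mL/\epsilon)$, it is at least $J/2$ for every weak formulation under which $J\ge\epsilon/2$.

### 3.3. Policy Iteration

The partial derivative of $\mathcal A_\lambda G(x)$ in $\lambda_u$ is $D_u/\rho$, where
$$D_u:=\lambda_u^{1/\beta}r(x,u)+\alpha\sum_yp_u(x,y)^\rho\,M(\lambda;p(x,y))^\theta\,G(y).$$
We have $\sum_u\lambda_uD_u=\mathcal A_\lambda G(x)$. We call $\lambda$ *$\delta$-greedy* for $G$ at $x$ if $(1+\delta)D_u\ge\mathcal A_\lambda G(x)$ for all $u$.

**Proposition 3.2. (Progress per Iteration)** Let $a,\delta\in(0,1]$, and suppose that $G^\Lambda\le e^{z/\beta}(G^*+a)$ for some $z\ge0$. Suppose that, at every state, the rule $\Lambda'$ is $\delta$-greedy for $G^\Lambda$ with probability at least $1-\delta$. Then $G^{\Lambda'}\le e^{z'/\beta}(G^*+a)$, where
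$$z':=z-\tfrac14\min\{z,1\}+6\delta\beta H\Gamma/a .$$

The progress term $\tfrac14\min\{z,1\}$ does not depend on the discount factor. Simulation errors also do not compound, so a single polynomially small $\delta$ serves at every level of nesting.

**Proposition 3.3.** Suppose that $r$ satisfies (3) and has simulation cost $N\ge1$, and let $a\in(0,1]$. One can construct a rule $\Lambda$ with
$$G^*\le G^\Lambda\le G^*+2a,$$
such that $\Lambda$ and $G^\Lambda$ have simulation cost at most $N\,\Pi^{O(\beta\log(2\Gamma/a))}$. Here $\Pi$ is a fixed polynomial in $m,\beta,H,\Gamma,1/\eta$, and $1/a$.

Apart from sampling and averaging, the construction only minimizes convex functions of $m$ variables.

### 3.4. The Algorithm

One solution of the power-mean equation closes half of the gap to $K_L$. We then use that solution as a control variate and repeat on the residual costs.

Let $L:=4S$, and take $\kappa=0$ if no positive lower bound on costs is known. Set
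$$n:=\lceil\log(2/\epsilon)\rceil,\qquad\eta:=\frac{\epsilon}{6(n+1)H},\qquad\Gamma:=3H,\qquad\beta:=\log\frac{6mHL}{\epsilon}.$$
Start from the constant function $U_0:=\kappa$. For $j=0,\dots,n$:

1. Form the residual cost $r_j(\cdot,u):=c(\cdot,u)+\alpha P_uU_j-U_j+(3j+1)\eta$.
2. Apply Proposition 3.3 to $r_j$ with $a=\eta$. Call the resulting rule $\Lambda_j$ and its value $G_j$.
3. Set $U_{j+1}:=U_j+G_j$.

The outputs are $W:=U_n-\epsilon/2$ and $\pi:=\pi^{\Lambda_n}$. No function is stored. Each is represented by its estimator, which calls the preceding estimators recursively.

## 4. Limits of Automatic Bounds

### 4.1. Superpolynomial Overhead Is Necessary

**Proposition 4.1.** For arbitrarily large $S$, there is a finite family of two-action DPs with common transitions and $H\le S$, each of which satisfies either $V(x_0)\le0.03$ or $C_S(x_0)\ge0.65$. Any algorithm that decides which case holds, with probability at least $2/3$ on every member, needs
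$$S^{\Omega(\log S/(\log\log S)^2)}$$
cost evaluations in expectation on some member. This holds even if the algorithm knows the transitions and may evaluate costs at any state.

For fixed $\epsilon\le0.1$, the exponent in the second part of Corollary 3.1 is therefore optimal up to a factor of $O((\log\log N)^2)$. Knowledge of the ideal ingredients can save a superpolynomial amount of work, but never more than a quasi-polynomial amount.

### 4.2. Recombining States

An inner problem that is solved by dynamic programming may contain few states and exponentially many histories. Theorem 3.1 charges for the histories. The following adaptation of the sum-check protocol (Lund et al. 1992) shows that this cannot be avoided in general.

**Proposition 4.2.** For every $n\ge1$, there is a finite family of DPs with common transitions, $m=O(n^2)$, and $H=O(n)$, each of which has one of two properties:

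(a) $V(x_0)=0$.

(b) The bound $0.7$ is certified by a procedure that evaluates costs at $O(n)$ states and is valid for all costs that depend only on the current state and action.

No algorithm limited to fewer than $2^n$ cost evaluations decides between (a) and (b) with probability above $1/2$ on every member.

## 5. Conclusion

For bounds that inspect sample paths, the best achievable performance is described by weak formulations with capped likelihood ratios. It can be matched automatically with quasi-polynomial overhead, and in general not with polynomial overhead.

We do not know whether the fourth power of the logarithm in Corollary 3.1 is needed when $\epsilon$ is small. It would also be useful to identify structured classes with recombining states for which a similar guarantee holds, and to test the power-mean iteration with regression in place of nested simulation.

## A. Proofs and Detailed Derivations

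### A.1. Certificates and Weak Formulations

**Proof of Proposition 2.1.** (i) Take a procedure that certifies $v$ with $S$ inspections. Let $w(h)$ be the probability that it inspects $h$ on the true costs, so that $\sum_hw(h)\le S$.

Define a random infinite path as follows. Select history $h$ with probability $w(h)/S$, select $(x_0)$ with the remaining probability, and repeat the last state forever. Let $Q(h)$ be the probability that this path begins with $h$. Put $Q(y\mid h):=Q(hy)/Q(h)$, defined arbitrarily when $Q(h)=0$. Let $L=4S$.

Fix a deterministic policy $\pi$, and let $P^\pi(h)$ be the probability of $h$ under $\pi$. If $P^\pi(h)>0$, the likelihood ratio at $h$ is $P^\pi(h)/Q(h)$. Let $E$ be the set of histories of positive probability at which $\sigma$ occurs. Let $E^+$ consist of these histories and all their extensions. No member of $E$ extends another, so
$$\sum_{h\in E^+}w(h)\le S\sum_{h\in E}Q(h)\le\frac SL\sum_{h\in E}P^\pi(h)\le\frac14 .$$

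Let $c'$ equal zero on $E^+$ and the true cost elsewhere. Then $V[c']\le J_c(\pi)$. With common random numbers, the procedure behaves identically on $c$ and $c'$ unless its run on $c$ inspects $E^+$. On $c'$ it therefore reports at least $v$ with probability at least $2/3-1/4>1/3$. Validity forces $v\le V[c']\le J_c(\pi)$. The inequality $v\le J_c(\pi)$ extends to randomized policies by averaging. Hence $v\le K_{4S}(x_0)$.

(ii) Fix $Q$ and put $v:=\inf_\pi J_c(\pi)$. Let $T:=\lceil H\ln(1/\epsilon)\rceil$, so that $\alpha^T\le\epsilon$. The procedure draws $\lceil2L/\epsilon\rceil$ paths from $Q$ and inspects the first $T$ histories of each. It reports $v-2\epsilon$ if every answer agrees with the true costs, which are built into it, and reports $0$ otherwise.

To check validity, fix $c'$. Let $E$ be the set of minimal histories, ending before time $T$, at which $c'$ differs from $c$.

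If $\sum_{h\in E}Q(h)\ge\epsilon/L$, the procedure reports $0$ with probability at least $1-e^{-2}>2/3$.

Otherwise, every deterministic policy $\pi$ reaches $E$ strictly before time $\sigma$ with probability at most $L\sum_{h\in E}Q(h)<\epsilon$. Outside this event, $c'$ and $c$ agree at all times $t<\min\{\sigma,T\}$. The cost of $\pi$ under $c'$ is therefore at least $J_c(\pi)-\epsilon-\alpha^T$. Thus $V[c']\ge v-2\epsilon$, and either report is a lower bound.

Taking the supremum over $Q$ completes the proof. ∎

### A.2. The Power-Mean Equation

We use Hölder's inequality in the form $\sum_iA_i^\rho B_i^\theta\le(\sum_iA_i)^\rho(\sum_iB_i)^\theta$. At a fixed state $x$, we abbreviate $M(\lambda;p(x,y))$ to $M_\lambda(y)$ and $r(x,u)$ to $r_u$.

**Proof of Proposition 3.1.** Write $G=G^\Lambda$, and fix a history $h$ ending in $x$. For every $\lambda$,
$$
\begin{aligned}
&\sum_u\lambda_u\Bigl[r_u^\rho(Hm)^{-\theta}+\alpha\sum_yp_u(x,y)^\rho\,Q(y\mid h)^\theta\,G(y)^\rho\Bigr]\\
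&\quad=\sum_u\bigl(\lambda_u^{1/\rho}r_u\bigr)^\rho\Bigl(\frac1{Hm}\Bigr)^\theta+\sum_y\bigl(\alpha M_\lambda(y)G(y)\bigr)^\rho\bigl(\alpha Q(y\mid h)\bigr)^\theta\\
&\quad\le\bigl(\mathcal A_\lambda G(x)\bigr)^\rho ,
\end{aligned}
$$
because $1/H+\alpha=1$. By Jensen's inequality, the expectation of the last expression over $\lambda$ is at most $G(x)^\rho$. The inner sum in the first line is the expectation of $(Q(y\mid h)/p_u(x,y))^\theta G(y)^\rho$ under $y\sim p_u(x,\cdot)$.

Multiply by $\alpha^t\Phi_t^{-\theta}$, with $\infty^{-\theta}=0$, and take expectations under $\pi^\Lambda$. This gives
$$(Hm)^{-\theta}\,\mathbb E\bigl[\alpha^t\Phi_t^{-\theta}r(x_t,u_t)^\rho\bigr]+\mathbb E\bigl[\alpha^{t+1}\Phi_{t+1}^{-\theta}G(x_{t+1})^\rho\bigr]\le\mathbb E\bigl[\alpha^t\Phi_t^{-\theta}G(x_t)^\rho\bigr].$$
All terms are finite by induction on $t$. Summing over $t$,
$$G(x_0)^\rho\ge(Hm)^{-\theta}\,\mathbb E\sum_t\alpha^t\Phi_t^{-\theta}r(x_t,u_t)^\rho .$$
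For $t<\sigma$ we have $\Phi_t\le L$, and (3) gives $r^\rho\ge r(\Gamma/H)^{-\theta}$. Hence $G(x_0)^\rho\ge(\Gamma mL)^{-\theta}J$. Raising this to the power $1/\rho$ proves the claim. ∎

**Lemma A.1.** Let $F$ and $G$ be positive functions, bounded and bounded away from zero, with $\mathcal BF\le F$. Put $s:=(G/F)^\beta$. If $\lambda$ is $\delta$-greedy for $G$ at $x$, then
$$\mathcal A_\lambda G(x)\le(1+\delta)\,F(x)^\rho\,\bigl(\mathcal A_\lambda(Gs)(x)\bigr)^\theta .$$

**Proof.** Let $\mu$ attain the minimum that defines $\mathcal BF(x)$. Since $F^\rho(Gs)^\theta=G$,
$$\sum_u\mu_uD_u=\sum_u\bigl(\mu_u^{1/\rho}r_u\bigr)^\rho\bigl(\lambda_u^{1/\rho}r_u\bigr)^\theta+\sum_y\bigl(\alpha M_\mu(y)F(y)\bigr)^\rho\bigl(\alpha M_\lambda(y)G(y)s(y)\bigr)^\theta .$$
By Hölder's inequality, the right side is at most $(\mathcal A_\mu F(x))^\rho(\mathcal A_\lambda(Gs)(x))^\theta$, and $\mathcal A_\mu F(x)\le F(x)$. The left side is at least $\mathcal A_\lambda G(x)/(1+\delta)$. ∎

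**Proof of Proposition 3.2.** Let $G:=G^\Lambda$ and $F:=G^*+a$. The weights $M_\lambda(y)$ sum to at most one, so $\mathcal BF\le F$. Define
$$s:=(G/F)^\beta\le e^z,\qquad b:=\theta e^{-z}\le\tfrac12,\qquad\widehat G:=G\,(1+b-bs).$$
Then $0\le\widehat G\le\frac32\Gamma$. We first show that $\widehat G$ is nearly an upper bound on $G^{\Lambda'}$.

Fix a state and a $\delta$-greedy $\lambda$, and put $\gamma:=\mathcal A_\lambda G/((1+\delta)^2G)$ at that state. By (4), Lemma A.1 applies with $G$ in place of $F$. It gives $\mathcal A_\lambda G\le(1+\delta)^{1/\rho}G$. Hence $\gamma\le1$, and so $\mathcal A_\lambda G\le(\gamma+3\delta)G$. Applied with $F$ itself, the lemma gives
$$\mathcal A_\lambda(Gs)\ge\Bigl(\frac{\mathcal A_\lambda G}{1+\delta}\Bigr)^{\beta+1}F^{-\beta}\ge\gamma^{\beta+1}Gs .$$

The operator $\mathcal A_\lambda$ is affine, so
$$\mathcal A_\lambda\widehat G=(1+b)\mathcal A_\lambda G-b\,\mathcal A_\lambda(Gs)\le G\bigl[(1+b)\gamma-bs\gamma^{\beta+1}\bigr]+\tfrac92\delta\Gamma .$$
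The bracket is increasing in $\gamma\in[0,1]$, because $(\beta+1)bs\le1$. Therefore $\mathcal A_\lambda\widehat G\le\widehat G+\frac92\delta\Gamma$.

For an arbitrary $\lambda$, we have $\mathcal A_\lambda\widehat G\le\Gamma/H+\frac32\alpha\Gamma\le\frac32\Gamma$. Averaging over $\Lambda'$ gives $\mathcal A_{\Lambda'}\widehat G\le\widehat G+6\delta\Gamma$. Since $\mathcal A_{\Lambda'}$ is a monotone $\alpha$-contraction,
$$G^{\Lambda'}\le\widehat G+6\delta H\Gamma.\tag{5}$$

It remains to compare $\widehat G$ with $F$. We have
$$(\widehat G/F)^\beta=s(1+b-bs)^\beta\le s\exp\bigl(-\rho e^{-z}(s-1)\bigr).$$
The right side is increasing for $s\in[0,e^z]$. It is therefore at most $e^{\zeta}$, where $\zeta:=z-\rho(1-e^{-z})\ge0$. From (5) and $F\ge a$,
$$G^{\Lambda'}/F\le e^{\zeta/\beta}+6\delta H\Gamma/a\le\exp\bigl(\zeta/\beta+6\delta H\Gamma/a\bigr).$$
Finally, $\rho(1-e^{-z})\ge\frac14\min\{z,1\}$. ∎

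### A.3. Implementation by Simulation

**Lemma A.2.** Suppose that $r$ satisfies (3), that $r$ and $\Lambda$ have simulation cost $N\ge1$, and that $\delta\in(0,1]$. Then $G^\Lambda$ has simulation cost at most $\Pi_0N$. Moreover, there is a rule $\Lambda'$ of simulation cost at most $\Pi_0N$ that is $\delta$-greedy for $G^\Lambda$ at each state with probability at least $1-\delta$. Here $\Pi_0$ is a fixed polynomial in $m,\beta,H,\Gamma,1/\eta$, and $1/\delta$.

**Proof.** Every invocation of an estimator or a rule uses fresh random numbers. Write $G=G^\Lambda$.

*Evaluation.* At state $x$, draw $\lambda$ from $\Lambda$. With probability $1-\alpha$, stop and return $H\sum_u\lambda_u^{1/\rho}\hat r_u$, where $\hat r_u$ is the given estimator of $r(x,u)$. Otherwise draw $u\sim\lambda$ and $y\sim p_u(x,\cdot)$. Continue from $y$ with probability
$$\frac{M_\lambda(y)}{\sum_v\lambda_vp_v(x,y)}\le1,$$
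and otherwise return $0$. This ratio requires $p(x,y)$ only up to a factor.

The output has second moment at most $\Gamma^2+H^2$. Its mean is a bounded fixed point of $\mathcal A_\Lambda$, and so equals $G$. A run visits at most $H$ states in expectation, so it uses at most $H(N+1)+mN$ calls in expectation. Averaging $\lceil\Gamma^2+H^2\rceil$ runs reduces the variance to at most one.

*Improvement.* Fix $x$ and put $\tau:=\delta\eta/(20m)$. Let $\bar p:=\frac1m\sum_up_u(x,\cdot)$ and $\phi_u(y):=p_u(x,y)/\bar p(y)\in[0,m]$. Define
$$f_{u,\lambda}:=\phi_u^\rho\Bigl(\sum_v\lambda_v\phi_v^\rho\Bigr)^{1/\beta}\in[0,m].$$
Then
$$D_u=\lambda_u^{1/\beta}r_u+\alpha\,\mathbb E_{\bar p}[f_{u,\lambda}G],\qquad|f_{u,\lambda}-f_{u,\lambda'}|\le m\|\lambda-\lambda'\|_1^{1/\beta}.$$

The simplex has an $\ell_1$-net of radius $(\tau/(m\Gamma))^\beta$ with at most $(3m\Gamma/\tau)^{\beta m}$ points. Draw $y_1,\dots,y_k$ independently from $\bar p$. By Hoeffding's inequality and a union bound, a polynomial $k$ ensures the following with probability at least $1-\delta/2$: for every $u$ and every $\lambda$ in the net, the sample mean of $f_{u,\lambda}G$ is within $\tau$ of its expectation. The error is then at most $3\tau$ for every $\lambda$ in the simplex.

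Next, average polynomially many estimates of each $r_u$ and each $G(y_i)$, and take positive parts. By Chebyshev's inequality, with probability at least $1-\delta/2$ all the resulting numbers $\tilde r_u$ and $\tilde G_i$ are within $\tau/m$ of their targets. Put
$$\tilde D_u(\lambda):=\lambda_u^{1/\beta}\tilde r_u+\frac\alpha k\sum_if_{u,\lambda}(y_i)\tilde G_i,\qquad\tilde A(\lambda):=\sum_u\lambda_u\tilde D_u(\lambda).$$
When both events occur, $|\tilde D_u-D_u|\le5\tau$ for all $u$ and $\lambda$.

The function $\tilde A$ is convex and continuously differentiable, with partial derivatives $\tilde D_u/\rho$. The rule $\Lambda'$ returns its least-norm minimizer over the simplex. First-order optimality gives $\tilde D_u\ge\tilde A$ for all $u$. When both events occur, it follows that
$$D_u\ge\mathcal A_\lambda G(x)-10\tau\ge(1-\delta/2)\,\mathcal A_\lambda G(x)\ge\frac{\mathcal A_\lambda G(x)}{1+\delta},$$
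where we used $\mathcal A_\lambda G\ge\eta/m$. The rule makes polynomially many simulator calls and polynomially many calls to the estimators of $r$ and $G$. ∎

**Proof of Proposition 3.3.** Start with the uniform rule, which needs no calls. Apply Lemma A.2 repeatedly with $\delta:=a^2/(192\beta H\Gamma^2)$. By (4) and Proposition 3.2, the value of the $k$th rule is at most $e^{z_k/\beta}(G^*+a)$, where
$$z_0=\beta\ln(\Gamma/a),\qquad z_{k+1}=z_k-\tfrac14\min\{z_k,1\}+\xi,\qquad\xi:=\frac{a}{32\Gamma}.$$

While $z_k>1$, each step decreases it by at least $1/8$. Once $z_k\le1$ it remains so, and $z_k-4\xi$ is multiplied by $3/4$ at each step. After $O(\beta\log(2\Gamma/a))$ steps, we therefore have $z_k\le8\xi=a/(4\Gamma)$. Since $G^*+a\le2\Gamma$,
$$(e^{z_k/\beta}-1)(G^*+a)\le2z_k\cdot2\Gamma\le a .$$
This proves the upper bound on $G^\Lambda$, and the lower bound is in (4). Each step, and the final evaluation, multiplies the simulation cost by at most $\Pi_0$. ∎

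### A.4. Proof of Theorem 3.1

By Proposition 2.1(i), it suffices to prove the theorem with $K_L$ in place of $C_S$, where $L=4S$.

*The algorithm is well defined.* We show by induction that $\eta\le r_j\le3$ for $j\le n$, so that (3) holds. The choice of $\eta$ gives
$$(3j+1)\eta H+2\eta\le\epsilon/2\qquad(j\le n).\tag{6}$$
Initially $r_0=c-\kappa/H+\eta\ge\eta$. Suppose that $r_j\ge\eta$. The control variate terms telescope, so
$$0\le V_{r_j}=V-U_j+(3j+1)\eta H.\tag{7}$$
The functions $G_i$ are positive. Together with (6) and (7), this gives
$$\kappa\le U_j\le V+\epsilon/2,\tag{8}$$
and hence $r_j\le3$.

Let $G_j^*$ be the fixed point of $\mathcal B$ for $r_j$. It is Bellman feasible for $r_j$, and $G_j^*\le G_j\le G_j^*+2\eta$. Thus
$$r_{j+1}=r_j+\alpha P_uG_j-G_j+3\eta\ge\bigl(r_j+\alpha P_uG_j^*-G_j^*\bigr)+\eta\ge\eta,$$
which completes the induction.

*Part (i).* By (6),
$$c+\alpha P_uW-W=r_n-(3n+1)\eta+\epsilon/(2H)\ge0 .$$
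So $W$ is Bellman feasible, and $W\le V$.

Fix $x_0$ and a weak formulation $Q$. Put $v:=\inf_\pi J_c(\pi)$ and $\pi_j:=\pi^{\Lambda_j}$. Our choice of $\beta$ gives $(\epsilon/(2\Gamma mL))^{1/\beta}=1/2$. Proposition 3.1 therefore implies
$$J_{r_j}(\pi_j)\le\max\{\epsilon/2,\ 2G_j(x_0)\}.\tag{9}$$
The event $\{t<\sigma\}$ is known at time $t$. Telescoping up to $\sigma$, and dropping the positive constant in $r_j$, gives
$$J_c(\pi_j)+\mathbb E^{\pi_j}\bigl[\alpha^\sigma U_j(x_\sigma)\bigr]-U_j(x_0)\le J_{r_j}(\pi_j),\tag{10}$$
where the term in brackets is zero when $\sigma=\infty$.

Let $d_j:=v-U_j(x_0)$. Then $d_0\le1$ and $d_{j+1}=d_j-G_j(x_0)\le d_j$. By (9) and (10), $d_j\le\max\{\epsilon/2,2G_j(x_0)\}$. Hence $d_{j+1}\le d_j/2$ whenever $d_j>\epsilon/2$, and so $d_n\le\epsilon/2$. It follows that $W(x_0)\ge v-\epsilon$. The algorithm does not depend on $Q$, so we may take the supremum over $Q$.

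For the simulation cost, estimate $r_j(x,u)$ by drawing one successor $y$ and estimating each $G_i$, $i<j$, at both $x$ and $y$. This estimator is unbiased and has variance $O(n)$. After averaging, the cost of $r_j$ is at most a polynomial in $n$ times the largest cost among the earlier $G_i$, and $r_0$ needs one call. By Proposition 3.3, each of the $n+1$ rounds multiplies the cost by at most
$$\bigl(mH\log(2S)/\epsilon\bigr)^{O(\beta\log(H/\epsilon))}.$$
This gives (2) for both $W$ and $\Lambda_n$.

*Part (ii).* Keep $Q$ and $v$ as above, and put $\Delta:=V(x_0)-v\ge0$. By (6), (7), and $d_n\le\epsilon/2$,
$$G_n(x_0)\le V_{r_n}(x_0)+2\eta\le\Delta+\epsilon .$$
By (9), $J_{r_n}(\pi_n)\le2(\Delta+\epsilon)$. Substituting this and (8) into (10) gives
$$\bigl(J_c(\pi_n)-v\bigr)+\kappa\,\mathbb E^{\pi_n}[\alpha^\sigma]\le3(\Delta+\epsilon).$$
Both terms on the left are nonnegative, and $\kappa\le1$. The discounted cost from time $\sigma$ onward is at most $\alpha^\sigma$. Therefore
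$$V_{\pi_n}(x_0)\le J_c(\pi_n)+\mathbb E^{\pi_n}[\alpha^\sigma]\le v+\frac{3(\Delta+\epsilon)}\kappa\le V(x_0)+\frac{3(\Delta+\epsilon)}\kappa .$$
Taking the infimum of $\Delta$ over $Q$ proves the claim.

*Part (iii).* Apply Proposition 3.3 once, with
$$\eta=\frac{\epsilon}{4H},\qquad r=c+\eta,\qquad\Gamma=2,\qquad a=\frac\epsilon8,\qquad\beta=\frac4\epsilon\ln\frac{4mL}{\epsilon}.$$
The resulting value $G$ satisfies $0\le G\le V_r+2a=V+\epsilon/2$. Fix $Q$ and $v$ as before. If $v\ge\epsilon/2$, then Proposition 3.1 and $J_r\ge J_c\ge v$ give
$$G(x_0)\ge v\bigl(\epsilon/(4mL)\bigr)^{1/\beta}=ve^{-\epsilon/4}\ge v-\epsilon/4 .$$
If $v<\epsilon/2$, then $G(x_0)\ge0\ge v-\epsilon/2$. In either case $G(x_0)-\epsilon/2\ge v-\epsilon$, so $G-\epsilon/2$ satisfies (1). Its simulation cost is given by Proposition 3.3. ∎

### A.5. The Two Limitations

**Proof of Proposition 4.1.** For a large integer $k$, put
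$$b:=\lceil e^{k\ln^2k}\rceil,\qquad\nu:=b^{-1/2},\qquad g:=\ln(100k),\qquad\tau:=4g\nu\le\tfrac12 .$$

*Construction.* The state is the sequence of all outcomes so far. There are $k$ stages. A stage begins with $b$ steps. In each step, action $u\in\{-1,1\}$ produces the outcome $(\xi,\omega)\in\{-1,1\}^2$ with probability $(1+\tau u\xi)/4$. We call the sequence of these $b$ outcomes a *passage*. One further step draws a uniform label from $\{1,\dots,Z\}$. The resulting state is an *exit* of the stage, and it starts the next stage.

Exits of stage $k$ are absorbing and are reached at time $T=k(b+1)$. Take $H=10T$, so that $\alpha^T\ge0.9$.

The initial state and every exit have a *type*, good or bad. Costs are $1/H$ at bad absorbing states and zero elsewhere. Given the type of $x_0$, the other types are generated at random. Attach an independent uniform sign $s(x)$ to every state. The *score* of a passage is
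$$Y=\nu\sum_ts(x_t)\,\xi_t\ \text{ if its stage starts at a good state},\qquad Y=\nu\sum_ts(x_t)\,\omega_t\ \text{ otherwise},$$
where $(\xi_t,\omega_t)$ is the outcome drawn at $x_t$. Each exit that follows the passage is independently good with probability $f(Y):=1/(1+e^{g-Y})$.

Call an instance *regular* if, for every passage in every stage, the fraction of good exits is within $1/(100k)$ of $f(Y)$. The number of passages is polynomial in $Z$. By Hoeffding's inequality, we can take $Z$ so large that an instance is regular with probability at least $0.99$ under either initial type. The family consists of the regular instances.

*Values and certificates.* In a stage that starts at a bad state, the terms $s(x_t)\omega_t$ are independent uniform signs under every policy. Hence
$$\mathbb Ef(Y)\le e^{-g}(\cosh\nu)^b\le2/(100k).$$
In a stage that starts at a good state, the policy $u=s(x)$ gives
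$$\mathbb E[1-f(Y)]\le e^g(\cosh\nu-\tau\sinh\nu)^b\le e^{1-3g}\le2/(100k).$$
On a regular instance, the type thus changes with probability at most $3/(100k)$ per stage in both cases. If $x_0$ is good, then $V(x_0)\le0.03$. If $x_0$ is bad, every policy ends at a bad state with probability at least $0.97$.

Let $Q$ choose uniformly among the possible successors. Under every policy, $\Phi_t$ is a submartingale that is constant after time $T$, and
$$\mathbb E\Phi_T=(1+\tau^2)^{kb}\le e^{16kg^2}.$$
For $L:=100e^{16kg^2}$, Doob's inequality gives $\mathbb P(\sigma<\infty)\le0.01$. If $x_0$ is bad, then $K_L(x_0)\ge0.96\cdot0.9>0.85$. Proposition 2.1(ii) with $\epsilon=0.1$ gives $C_S(x_0)\ge0.65$ for
$$S:=\lceil20L\rceil\lceil H\ln10\rceil=\exp(\Theta(k\ln^2k)).$$

*One stage reveals little.* Fix the starting state of a stage and $n$ distinct exits of that stage. Their passages form a tree with at most $n-1$ branching states. Delete from every score the terms contributed by branching states. Each score changes by at most $n\nu$.

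Every other state of the tree contributes one independent uniform sign, shared by all the selected passages through it. The modified scores therefore have the same joint law under both starting types. The functions $\ln f$ and $\ln(1-f)$ are 1-Lipschitz. It follows that any assignment of types to the $n$ exits has probabilities under the two starting types that differ by a factor of at most $e^{2n^2\nu}$.

Let $q:=\lfloor b^{1/6}\rfloor$. Given the types of fewer than $q$ exits, the two conditional laws of the type of a further exit have ratio at most $e^{4q^2\nu}$. Their total variation distance is therefore at most $4q^2\nu\le4/q$.

*Composition.* We generate types only when they are needed, in the spirit of the simulation argument of Gavinsky et al. (2019). Each starting state has a server that answers requests for the types of its exits. Repeated requests receive the earlier answer and are not counted.

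Suppose that a server does not yet know its own type and receives one of its first $q$ requests. It gives each answer with probability equal to the smaller of the two conditional probabilities of that answer, given its earlier answers. With the remaining probability, which is at most $4/q$, it requests its own type from the preceding server and answers from the corresponding normalized remainder. At request $q+1$ it requests its type if it has not already done so. Once it knows its type, it answers from the true conditional law.

Given its type and the entire past, every answer of a server has the correct conditional law. We may thus replace the servers by types drawn in advance, one stage at a time beginning with the first. This shows that an algorithm sees exactly the distribution of answers defined by the construction.

If a server receives $R$ requests in total, it requests its own type with probability at most
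$$(4/q)\,\mathbb ER+\mathbb P(R>q)\le(5/q)\,\mathbb ER .$$
Each cost evaluation creates at most one request in stage $k$. Summing over the servers of each stage, an algorithm limited to $n'$ evaluations causes the type of $x_0$ to be requested with probability at most $(5/q)^kn'$. Until that happens, its runs under the two initial types coincide.

Now suppose that an algorithm succeeds with probability at least $2/3$, using at most $n$ evaluations in expectation, on every regular instance. Stop it if it attempts more than $20n$ evaluations. Under either initial type, it still succeeds with probability at least $0.99(2/3-1/20)>0.6$. Hence $20n(5/q)^k\ge0.2$, and
$$n\ge(q/5)^k/100=\exp(\Omega(k^2\ln^2k))=S^{\Omega(\log S/(\log\log S)^2)}.\qquad∎$$

**Proof of Proposition 4.2.** Let $\mathbb F$ be a field of prime order $q\in[20n,40n]$. Let $f$ be a polynomial in $n$ variables over $\mathbb F$, of degree at most two in each variable. Let $f_t(w_1,\dots,w_t)$ be its sum over all Boolean values of the last $n-t$ variables. The family consists of the polynomials with $f_0\in\{0,1\}$.

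A state is a tuple $(w_1,\dots,w_t;a)$ of field elements, starting from $t=0$ and $a=0$. An action selects one of the $q^2$ univariate polynomials $g$ of degree at most two with $g(0)+g(1)=a$. The next state appends a uniform $w_{t+1}\in\mathbb F$ and replaces $a$ by $g(w_{t+1})$. States with $t=n$ are absorbing and cost $1/H$ per period if $a\ne f(w)$. All other costs are zero. Take $H=10n$, so that $\alpha^n\ge0.9$.

If $f_0=0$, choosing $g=f_{t+1}(w_1,\dots,w_t,\cdot)$ at every step gives zero cost.

Suppose that $f_0=1$. Whenever $a\ne f_t(w_1,\dots,w_t)$, the chosen $g$ differs from $f_{t+1}(w_1,\dots,w_t,\cdot)$, so the two agree in at most two points. Every policy therefore ends at a costly state with probability at least $1-2n/q\ge0.9$.

To certify $0.7$ in this case, draw 20 uniform points $w\in\mathbb F^n$ and check the costs of all $q$ states $(w;a)$ for each. Report $0.7$ if all are as expected, and $0$ otherwise. If the costs have been changed for at least a tenth of the points $w$, this is detected with probability above $2/3$. Otherwise, since $w$ is uniform under every policy, the optimal cost is at least $0.8\alpha^n>0.7$.

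For the lower bound we use the polynomial summation argument of Juma et al. (2009) and Aaronson and Wigderson (2009). A cost evaluation reveals at most one value of $f$. Given fewer than $2^n$ points, some nonzero multilinear polynomial vanishes on all of them. This polynomial is nonzero at some Boolean point. Multiply it by the multilinear indicator of that point and rescale. The result has degree at most two in each variable, vanishes on the given points, and has Boolean sum one.

Adding this polynomial is a bijection from the class $f_0=0$ to the class $f_0=1$ that preserves the values at the given points. If $f$ is uniform in either class, every transcript of fewer than $2^n$ evaluations therefore has the same probability. The success probability cannot exceed $1/2$ in both classes. ∎
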